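\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Honest $L^2$ Inference for Latent Spatial Fields Using Stacking of Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a stack of conjugate geostatistical models reports its own error correctly when every candidate may be wrong. Let $L$ be the integrated squared error of the latent field estimated by leave-one-out stacking of means. Let $V$ be the integrated posterior variance of the candidates, averaged with the same weights. We consider Mat\'ern candidates, sites that fill a cube in $\mathbb R^d$ regularly, and i.i.d.\ errors with unknown variance and finite fourth moment. For a sufficiently wide geometric grid of noise-to-signal ratios and every $\eta>0$, we prove that $L\le(1+\eta)V$ with probability tending to one, uniformly over H\"older balls of exponent above $d/4$. No self-similarity or polished tail condition is needed. For Gaussian errors we determine exactly how wide the grid must be. Near that width, and for smoothness below a limit set by the kernels, the resulting credible balls shrink at the best adaptive rate compatible with uniform coverage. With one kernel of smoothness $\nu$, $L$ is also at least $2\nu/(2\nu+d)$ times $V$, up to an explicit remainder. At some fields in the same H\"older ball, Bayesian averaging of the same candidates, cross-validated selection, and the quantiles of the stacked mixture all understate the error by a power of the sample size.
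\end{abstract}

\maketitle

\section{Introduction}

A geostatistical analysis reconstructs a latent surface from noisy measurements and attaches an error to the reconstruction. The reported error is usually a posterior variance under a Gaussian process model. It is hard to validate. The latent surface is never observed, and under infill sampling its reconstruction error is negligible beside the nugget in every held-out residual. A wrong covariance model can therefore predict new measurements well and still misstate what is known about the surface. Rivera (2026) discusses this problem for misspecified smoothness.

Wahba (1983) conjectured that the average posterior variance of a well-tuned smoothing spline is close to its average squared error. Nychka (1990) proved asymptotic proportionality under regularity conditions. Uniformly over a smoothness class the picture is much worse. Szab\'o, van der Vaart and van Zanten (2015a,b) showed that empirical and hierarchical Bayes credible balls can have coverage tending to zero. Positive results for these methods exclude such surfaces by a polished tail or similar condition, and they enlarge the ball by a large factor (see also Sniekers and van der Vaart, 2015; Rousseau and Szab\'o, 2020; Hadji and Szab\'o, 2021).

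Confidence balls that are \emph{honest}, meaning that coverage is uniform over a whole class, and partly adaptive do exist. They are built from estimates of the risk (Li, 1989; Beran and D\"umbgen, 1998; Robins and van der Vaart, 2006; Bull and Nickl, 2013). The closest Bayesian result that we know is Theorem 2.3 of Szab\'o et al.\ (2015b). It concerns Sobolev balls in white noise of known variance. It uses a tuning rule designed for the purpose and an inflation factor that depends on the radius of the class.

Zhang, Tang and Banerjee (2023) proposed to combine conjugate spatial models by stacking (Wolpert, 1992; Breiman, 1996; Yao et al., 2018), with the latent field as their main target. Assuming that each candidate is consistent, they show that the stacked mean squared prediction error tends to the nugget. This limit does not resolve the much smaller error in the latent field. Other optimality results for cross-validated weights also concern accuracy (Hansen and Racine, 2012; Le and Clarke, 2017; Zulj, Jin and Magnusson, 2024). They do not say whether the uncertainty reported by a stack can be trusted.

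We show that stacking of means has a calibration property that Bayes's rule lacks. The weights are chosen without reference to any variance. Nevertheless, their first-order optimality conditions bound the actual error by the weighted posterior variance, with leading constant one. For Mat\'ern candidates on a suitable grid, this gives honest and adaptive credible balls with arbitrarily small inflation. The noise level and the radius of the class may be unknown, and the errors need not be Gaussian. The guarantee belongs to the variance and not to the quantiles of the stacked mixture, so we also give a way of combining posterior draws that inherits it.

Section~\ref{sec:model} describes the models and Section~\ref{sec:theory} states the results. Section~\ref{sec:impl} treats computation, and Section~\ref{sec:concl} lists what remains open. Proofs are in the appendices.

\section{Conjugate spatial models and stacking}\label{sec:model}

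\subsection{Overview}
At deterministic sites $\chi=\{s_1,\dots,s_n\}\subset\calD=[0,1]^d$, which may change with $n$, we observe
\begin{equation}\label{eq:data}
y_i=f(s_i)+\eps_i .
\end{equation}
The surface $f$ comprises the trend and the latent spatial process. The errors are i.i.d.\ from a fixed law with mean zero, variance $\tau^2>0$ and finite fourth moment. We treat $f$ as fixed, and handle random fields by conditioning.

We also write $f$ for the vector $(f(s_i))_{i\le n}$. The Euclidean norm is $|\cdot|$, and $\|f\|_n^2=|f|^2/n$. The norm of $L^2(\mu)$ is $\|\cdot\|$, where $\mu$ is a probability measure with a continuous positive density on $\calD$.

\subsection{The candidate models}
Candidate $g\in\{1,\dots,G\}$ fixes a covariance function $R_g$ and a ratio $\delta_g^2>0$. It postulates
\[
y\mid f,\sigma^2\sim\mathcal N(f,\delta_g^2\sigma^2I),\qquad
f\mid\sigma^2\sim \mathrm{GP}(0,\sigma^2R_g),\qquad
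\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma).
\]
A regression on $x(s)$ with a centred conjugate prior is included by adding $x(s)^\T\Sigma x(s')$ to $R_g$. This is the model of Zhang et al.\ (2023). Put
\[
S_g=R_g(\chi)\{R_g(\chi)+\delta_g^2I\}^{-1},\qquad t_g=\tr S_g .
\]
The posterior mean $\hat f_g$ equals $S_gy$ at the sites. The posterior variance of $f(s)$ is $\hat\tau_g^2v_g(s)$, where
\begin{gather*}
\hat\tau_g^2=\frac{2b_\sigma\delta_g^2+y^\T(I-S_g)y}{n+2a_\sigma-2},\\
v_g(s)=\delta_g^{-2}\bigl[R_g(s,s)-R_g(s,\chi)\{R_g(\chi)+\delta_g^2I\}^{-1}R_g(\chi,s)\bigr].
\end{gather*}
In particular $v_g(s_i)=(S_g)_{ii}$. If $H_g$ is the diagonal part of $S_g$, the vector of leave-one-out predictive means is $A_gy$, where
\begin{equation}\label{eq:loo}
A_g=(I-H_g)^{-1}(S_g-H_g).
\end{equation}

\subsection{Stacking and the pooled posterior}
For $w$ in the probability simplex, a subscript $w$ denotes a weighted average, as in $S_w=\sum_gw_gS_g$ and $t_w=\sum_gw_gt_g$. Stacking of means takes any measurable minimizer $\hat w$ of $|y-A_wy|^2$ over the simplex. We compare the realized loss with the \emph{pooled variance}:
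\begin{equation}\label{eq:LV}
L=\|f-\hat f_{\hat w}\|^2,\qquad
V=\sum_g\hat w_g\,\hat\tau_g^2\int v_g\,d\mu .
\end{equation}
We write $L^\circ$ and $V^\circ$ when $\mu$ is replaced by the empirical distribution $\mu_n$ of the sites.

The stacked posterior of Zhang et al.\ is the mixture $\Pi_{\hat w}=\sum_g\hat w_g\Pi_g$ of the candidate posteriors. Its integrated variance is $V$ plus a nonnegative between-model term. Every upper bound on $L$ below therefore holds with that variance in place of $V$.

Let $\tilde f_g\sim\Pi_g$ be independent draws. We define the \emph{pooled posterior} as the law, given $y$, of
\begin{equation}\label{eq:pooled}
f^\dagger=\hat f_{\hat w}+\sum_g\sqrt{\hat w_g}\,(\tilde f_g-\hat f_g).
\end{equation}
It has mean $\hat f_{\hat w}$ and integrated variance $V$. All credible balls below are $L^2(\mu)$ balls centred at the mean.

\section{Theoretical results}\label{sec:theory}

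Stochastic order symbols are uniform over the stated class of $f$. A statement $U\le U'+O_P(a_n)$ means that $(U-U')_+=O_P(a_n)$.

\subsection{A variance inequality for arbitrary candidates}
Assume $t_g>0$ for all $g$. Let $\ell_g=\max_i(S_g)_{ii}$ and $\rho=\max_g n\ell_g^2/t_g$. When leverages are comparable across sites, $\rho\to0$ says only that each candidate uses $o(n)$ degrees of freedom.

\begin{theorem}[The pooled variance bounds the loss]\label{thm:general}
Let the sites and covariance functions be arbitrary, with $\rho\to0$ and $G^2=o(n)$. Fix $B,\eta>0$. There is a constant $C$ such that, for every deterministic choice of a candidate $g=g_n$ and uniformly over $\|f\|_n\le B$,
\[
L^\circ\le(1+\eta)V^\circ+C\|(I-S_g)f\|_n^2+O_P\Bigl(\frac{\sqrt{t_g}+G^2}{n}\Bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

An oracle inequality would charge candidate $g$ for its variance, typically of order $t_g/n$. Here the charge is $\sqrt{t_g}/n$. We may thus take $g$ to be heavily undersmoothed, with almost no bias, even if it receives no weight.

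The mechanism is as follows. Move a little weight towards a nearly unbiased candidate. The risk falls at a rate proportional to the current loss, and rises at a rate proportional to the covariance $\tau^2\tr(S_wS_g)\le\tau^2t_w$. At the optimum no gain is available, so the loss is at most about $\tau^2t_w$, which is the pooled posterior variance. A simple ancestor of this relation is that Stein's (1981) risk estimate for the James--Stein rule nearly equals the plug-in posterior variance.

\subsection{Coverage for Mat\'ern candidates}
Suppose $R_g$ is Mat\'ern with decay $\phi_g$ and smoothness $\nu_g$. Put
\[
m_g=\nu_g+d/2,\qquad k_g=(n/\delta_g^2)^{d/(2m_g)} .
\]
We call $k_g$ the resolution of the candidate; it will turn out that $t_g\asymp k_g$. The upper limit $K=K_n$ on the resolution is chosen by the analyst. We assume $K\ge n^\kappa$ for some $\kappa>0$.

\begin{assumption}[Grid]\label{as:grid}
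The kernels $R_g$ range over a fixed finite set of Mat\'ern correlation functions, each possibly with a trend term for covariates $x\in C^\infty(\calD)$. For a fixed $r>1$, each kernel is paired with every $\delta^2\in\{r^j:j\in\mathbb Z\}$ whose resolution lies in $[\log n,K]$.
\end{assumption}

\begin{assumption}[Infill]\label{as:sites}
There are integers $J=J_n$ with $J^d/K\to\infty$ such that $\mu_n(Q)/\mu(Q)\to1$ uniformly over the $J^d$ congruent cubic cells $Q$ that partition $\calD$.
\end{assumption}

These assumptions imply $G=O(\log n)$ and $K=o(n)$. Assumption~\ref{as:sites} holds for regular lattices, with $\mu$ uniform, whenever $K=o(n)$. By Chernoff's bound it holds almost surely for independent sites drawn from $\mu$ whenever $K=o(n/\log n)$.

Let $m_0=\min_gm_g$, so that $m_0>d/2$. Let $\calC^\beta(B)$ be the H\"older ball on $\calD$ with exponent $\beta$ and radius $B>0$. The decisive condition is
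\begin{equation}\label{eq:K}
K\big/n^{2d/(4\beta+d)}\longrightarrow\infty .
\end{equation}

\begin{theorem}[Honest coverage]\label{thm:cover}
Let Assumptions~\ref{as:grid} and~\ref{as:sites} hold, and let $0<\beta<m_0$ and $\eta>0$. The following hold uniformly over $f\in\calC^\beta(B)$.
\begin{enumerate}
\item[(a)] $L\le(1+\eta)V+O_P(K^{-2\beta/d})$.
\item[(b)] Under \eqref{eq:K},
\[
\inf_{f\in\calC^\beta(B)}\PP_f\{L\le(1+\eta)V\}\longrightarrow1 .
\]
\item[(c)] The credible ball of the pooled posterior, at any fixed level in $(0,1)$, has squared radius $\{1+o_P(1)\}V$. Under \eqref{eq:K}, its dilation by $1+\eta$ contains $f$ with probability tending to one.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

The single choice $K=n/(\log n)^2$ satisfies \eqref{eq:K} for every $\beta>d/4$. H\"older classes are nested, so it gives honesty over every H\"older ball with exponent above $d/4$. The procedure then uses no knowledge of $\beta$, $B$, $\tau^2$ or the error law.

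\subsection{Size of the credible balls}
The coverage in Theorem~\ref{thm:cover} does not come from an excessive variance.

\begin{theorem}[Adaptation and a reverse inequality]\label{thm:size}
Let Assumptions~\ref{as:grid} and~\ref{as:sites} hold and let $0<\alpha<m_0$. The following hold uniformly over $f\in\calC^\alpha(B)$.
\begin{enumerate}
\item[(a)] $V=O_P(n^{-2\alpha/(2\alpha+d)}+\sqrt K/n)$. At $f=0$, $V=O_P(\sqrt K/n)$.
\item[(b)] If all candidates share one kernel, of smoothness $\nu$, then for every $\eta>0$
\[
L\ge\Bigl(\frac{2\nu}{2\nu+d}-\eta\Bigr)V-O_P\Bigl(\frac{\sqrt K}{n}+K^{-2\alpha/d}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

For example, take $d=2$ and $\nu=2$. Up to the remainders, the ratio $\sqrt{L/V}$ of actual to reported error lies between $\sqrt{2/3}\approx0.82$ and $1$, uniformly over the class.

\begin{theorem}[The grid condition is necessary]\label{thm:sharp}
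Let Assumptions~\ref{as:grid} and~\ref{as:sites} hold, with Gaussian errors and $0<\beta<m_0$. For any fixed $\Lambda>1$, we have $\inf_{f\in\calC^\beta(B)}\PP_f(L\le\Lambda V)\to1$ if and only if \eqref{eq:K} holds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:D}.\end{proof}

Suppose $d/4<\beta\le\alpha<m_0$, and take $K=a_nn^{2d/(4\beta+d)}$ with $a_n\to\infty$ arbitrarily slowly. The balls are honest over $\calC^\beta(B)$. On $\calC^\alpha(B)$ their squared radius is
\[
O_P\bigl(n^{-2\alpha/(2\alpha+d)}+\sqrt{a_n}\,n^{-4\beta/(4\beta+d)}\bigr).
\]
The first term is the minimax estimation rate, and it dominates for $\alpha<2\beta$. For Gaussian errors, no ball whose coverage tends uniformly to one can avoid the second term or its diverging factor (Lemma~\ref{lem:lower}). These are the limits to adaptation described by Robins and van der Vaart (2006). Stacking attains them although no safety margin is added to $V$.

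\subsection{Random fields and fixed grids}

\begin{corollary}[Random latent fields]\label{cor:random}
Let Assumptions~\ref{as:grid} and~\ref{as:sites} hold with $K=n/(\log n)^2$. Let $f$ be a random field independent of the errors. Then $\PP\{L\le(1+\eta)V\}\to1$ for all $\eta>0$ in each of these cases:
\begin{enumerate}
\item[(a)] the paths of $f$ are almost surely H\"older of some exponent $\beta>d/4$;
\item[(b)] the errors are Gaussian and $f$ is a centred Gaussian Mat\'ern field with any smoothness $\nu_0>0$.
\end{enumerate}
In case (b), if $\nu_0\le d/2$ and the candidates share one kernel of smoothness $\nu$, then also $\PP\{L/V\ge2\nu/(2\nu+d)-\eta\}\to1$.
\end{corollary}

Case (a) requires neither stationarity nor Gaussianity. The next statement covers the smoothness values used by Zhang et al.\ (2023), on a grid that does not grow.

\begin{corollary}[A fixed grid]\label{cor:fixed}
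Let $d=2$. Take a fixed finite set of Mat\'ern candidates $(\phi,\nu,\delta^2)$ with smallest smoothness $1/2$ and largest smoothness $7/4$. If Assumption~\ref{as:sites} holds with $K=n^{2/3}$, then the conclusion of Theorem~\ref{thm:cover}(b) holds for every $\beta>21/22$.
\end{corollary}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:C}.\end{proof}

\subsection{Other ways to combine the same candidates}
It is not enough that flexible candidates be on the list.

\begin{theorem}[Overconfidence of the alternatives]\label{thm:fail}
Let Assumptions~\ref{as:grid} and~\ref{as:sites} and condition \eqref{eq:K} hold, with $0<\beta<m_0$. There are $\zeta_0>0$ and $f_n\in\calC^\beta(B)$ for which the following hold with $\PP_{f_n}$-probability tending to one.
\begin{enumerate}
\item[(a)] Let $w$ be the posterior model probabilities under a prior whose masses are at least a fixed power of $1/n$. Alternatively, let $w$ select the candidate with the smallest leave-one-out squared error. Then
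\[
\Bigl(\int\|\psi-\hat f_w\|^2\,\Pi_w(d\psi)\Bigr)^{1/2}\le n^{-\zeta_0}\|f_n-\hat f_w\| .
\]
\item[(b)] For the stacking weights,
\[
\int\|\psi-\hat f_{\hat w}\|\,\Pi_{\hat w}(d\psi)\le n^{-\zeta_0}\|f_n-\hat f_{\hat w}\| .
\]
\end{enumerate}
In all three cases, credible balls of fixed level, dilated by any power of $\log n$, have coverage tending to zero along $f_n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:D}.\end{proof}

Part (a) is the counterpart in our setting of the negative results of Szab\'o et al.\ (2015a,b). Part (b) explains the need for \eqref{eq:pooled}. A weak fine-scale signal earns a small weight for a candidate with a large variance. The product of weight and variance covers the missed signal, but the quantiles of a mixture ignore a component of small weight.

\section{Implementation of the pooled posterior}\label{sec:impl}

The procedure has three steps.
\begin{enumerate}
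\item Diagonalize $R_g(\chi)$ once for each kernel. For each $\delta^2$, obtain $S_gy$, $H_g$ and $A_gy$ in $O(n^2)$ further operations.
\item Solve the quadratic program for $\hat w$.
\item Draw from each candidate with positive weight and combine the draws by \eqref{eq:pooled}.
\end{enumerate}
Only the last step differs from ordinary stacked inference, which picks one model at random for each draw. The wide grid costs $O(n^2\log n)$ operations beyond the diagonalizations.

\section{Conclusion and future work}\label{sec:concl}

Under the stated infill and grid conditions, leave-one-out stacking of means supplies an honest error bound for the latent field, which Bayesian averaging of the same models does not. Stacking is therefore more than an inexpensive substitute for a full Bayesian analysis.

The results are asymptotic, and we report no numerical experiments. They concern integrated squared error, with coverage tending to one, and do not give nominal coverage at a prescribed location. Assumption~\ref{as:sites} excludes large gaps in the design. We have not treated heteroscedastic errors, cross-validation with a fixed number of folds, or stacking under the logarithmic score. That score has optimality conditions of a similar form and is a natural next case.

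\begin{thebibliography}{99}
\bibitem{An} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem{BD} Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1826--1856.
\bibitem{Br} Breiman, L. (1996). Stacked regressions. \emph{Machine Learning} 24, 49--64.
\bibitem{BN} Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields} 156, 889--919.
\bibitem{dJ} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\bibitem{DS} Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.
\bibitem{HS} Hadji, A. and Szab\'o, B. (2021). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? \emph{SIAM/ASA J. Uncertain. Quantif.} 9, 185--230.
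\bibitem{HR} Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. \emph{J. Econometrics} 167, 38--46.
\bibitem{IS} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{LC} Le, T. and Clarke, B. (2017). A Bayes interpretation of stacking for M-complete and M-open settings. \emph{Bayesian Anal.} 12, 807--829.
\bibitem{Li} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.
\bibitem{Ny} Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. \emph{Ann. Statist.} 18, 415--428.
\bibitem{Ri} Rivera, R. (2026). Robust prediction variance estimation for Gaussian process regression under covariance smoothness misspecification. arXiv:2606.04322.
\bibitem{RV} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
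\bibitem{RS} Rousseau, J. and Szab\'o, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. \emph{Ann. Statist.} 48, 2155--2179.
\bibitem{SV} Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. \emph{Electron. J. Stat.} 9, 2475--2527.
\bibitem{St} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\bibitem{Sa} Szab\'o, B., van der Vaart, A. and van Zanten, H. (2015a). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43, 1391--1428.
\bibitem{Sb} Szab\'o, B., van der Vaart, A. and van Zanten, H. (2015b). Honest Bayesian confidence sets for the $L^2$-norm. \emph{J. Statist. Plann. Inference} 166, 36--51.
\bibitem{We} Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
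\bibitem{Wi} Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295.
\bibitem{Wo} Wolpert, D. H. (1992). Stacked generalization. \emph{Neural Networks} 5, 241--259.
\bibitem{Ya} Yao, Y., Vehtari, A., Simpson, D. and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. \emph{Bayesian Anal.} 13, 917--1007.
\bibitem{ZTB} Zhang, L., Tang, W. and Banerjee, S. (2023). Bayesian geostatistics using predictive stacking. arXiv:2304.12414.
\bibitem{Zu} Zulj, V., Jin, S. and Magnusson, M. (2024). Frequentist oracle properties of Bayesian stacking estimators. arXiv:2411.01884.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:A}

Positive constants $c,C$ may change from line to line. They never depend on $n$, $g$, $w$, or the particular $f$ in its class. This appendix uses only the hypotheses of Theorem~\ref{thm:general}. In all proofs we work on the event $|\eps|^2\le2\tau^2n$, whose probability tends to one.

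Since $t_g\le n\ell_g$, we have $\ell_g\le\rho$, and we may assume $\rho\le1/2$. By \eqref{eq:loo}, $A_g$ has zero diagonal and $S_g-A_g=H_g(I-H_g)^{-1}(I-S_g)$. As $0\preceq S_g\preceq I$,
\begin{equation}\label{eq:norms}
\begin{gathered}
\|A_g\|_{\rm op}\le2,\qquad \|A_g\|_F\le2\sqrt{t_g},\\
\|S_g-A_g\|_{\rm op}\le2\ell_g\le2\sqrt{\rho t_g/n},\qquad
\|S_g-A_g\|_F\le2\sqrt{\rho t_g}.
\end{gathered}
\end{equation}
Let $D=(I-H_j)^{-1}(I-H_g)^{-1}$. This matrix is diagonal, so $\tr(A_j^\T A_g)=\tr(S_jDS_g)-\tr(H_jDH_g)$. Since $\|D-I\|_{\rm op}\le C\rho$,
\begin{equation}\label{eq:trace}
|\tr(A_j^\T A_g)-\tr(S_jS_g)|\le C\rho\min(t_j,t_g),\qquad
0\le\tr(S_jS_g)\le\min(t_j,t_g).
\end{equation}

One random variable will control the fluctuations. Let $P$ be the orthogonal projection onto the span of $f$ and all the vectors $S_gf$, $A_gf$, $A_g^\T f$. Its rank is at most $3G+1$. Define $Z\ge1$ by
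\[
Z^2=1+|P\eps|^2+\sum_g|PA_g\eps|^2+\sum_M\frac{(\eps^\T M\eps-\tau^2\tr M)^2}{\|M\|_F^2},
\]
where $M$ runs over the nonzero matrices among $S_g$, $A_g$ and $A_j^\T A_g$. The fourth moment assumption gives $\operatorname{Var}(\eps^\T M\eps)\le C\|M\|_F^2$, so $\E Z^2\le CG^2$. Put
\[
X_g=\eps^\T A_g\eps,\qquad u_g=(I-S_g)f,\qquad E_w=|f-S_wy|^2 .
\]
Then $\E X_g^2\le Ct_g$, and \eqref{eq:norms} gives
\begin{equation}\label{eq:Z}
\begin{gathered}
|X_g|\le2Z\sqrt{t_g},\qquad|\eps^\T S_g\eps-\tau^2t_g|\le Z\sqrt{t_g},\\
|\eps^\T A_j^\T A_g\eps-\tau^2\tr(A_j^\T A_g)|\le4Z\sqrt{t_j}.
\end{gathered}
\end{equation}
By convexity, $|S_w\eps|^2\le\sum_gw_g\eps^\T S_g\eps\le C(t_w+Z^2)$. Hence
\begin{equation}\label{eq:uw}
|u_w|^2\le C(E_w+t_w+Z^2).
\end{equation}

Half the derivative of $|y-A_wy|^2$ in the direction from $w$ to vertex $g$ is
\[
\Gamma_g(w)=\langle y-A_wy,\,A_wy-A_gy\rangle .
\]
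Optimality gives $\Gamma_g(\hat w)\ge0$ for all $g$. Since $\sum_gw_g\Gamma_g(w)=0$, equality holds whenever $\hat w_g>0$.

\begin{lemma}\label{lem:key}
Fix $\eta>0$. For all large $n$, simultaneously for all $w$ and $g$,
\begin{multline*}
\bigl|\Gamma_g(w)-\{\tau^2\tr(S_wS_g)+\langle u_w,u_g\rangle-E_w-X_g\}\bigr|\\
\le\eta(E_w+t_w+|u_g|^2)+C_\eta Z^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Put $b_g=f-A_gf=(I-H_g)^{-1}u_g$ and $e_g=f-A_gy=b_g-A_g\eps$. Then $\Gamma_g(w)=\langle\eps+e_w,e_g-e_w\rangle$. Expanding,
\begin{align*}
\Gamma_g(w)={}&\eps^\T A_w^\T A_g\eps+\langle b_w,b_g\rangle-|e_w|^2-X_g\\
&+X_w+\langle\eps-A_w\eps,b_g\rangle-\langle\eps+A_g\eps,b_w\rangle .
\end{align*}
All $b_j$ lie in the range of $P$, and $\sum_jw_j\sqrt{t_j}\le\sqrt{t_w}$. The second line is therefore at most $2Z(\sqrt{t_w}+|b_g|+|b_w|)$ in absolute value. By \eqref{eq:trace} and \eqref{eq:Z},
\[
|\eps^\T A_w^\T A_g\eps-\tau^2\tr(S_wS_g)|\le C\rho t_w+4Z\sqrt{t_w}.
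\]
Since $|y|+|f|\le C\sqrt n$, \eqref{eq:norms} gives
\[
\bigl||e_w|-\sqrt{E_w}\bigr|+|b_w-u_w|\le C\sqrt{\rho t_w}.
\]
Also $|b_g-u_g|\le2\rho|u_g|$. Write $W=E_w+t_w+|u_g|^2+Z^2$. By \eqref{eq:uw}, the total error is at most $C\sqrt\rho\,W+CZ\sqrt W$. The lemma follows from $\rho\to0$ and Young's inequality.
\end{proof}

From now on write $E=E_{\hat w}=nL^\circ$ and $t=t_{\hat w}$. Combine $\Gamma_g(\hat w)\ge0$ with Lemma~\ref{lem:key} and $\tr(S_{\hat w}S_g)\le t$. Bound $\langle u_{\hat w},u_g\rangle$ by \eqref{eq:uw} and Young's inequality. For every $\eta>0$ and all large $n$ we obtain
\begin{equation}\label{eq:star}
E+X_g\le\tau^2t+\eta(E+t)+C_\eta(|u_g|^2+Z^2)\qquad\text{for all }g .
\end{equation}

It remains to replace $\tau^2$ by its estimates. We have
\[
y^\T(I-S_g)y=|\eps|^2-\eps^\T S_g\eps+f^\T(I-S_g)f+2\langle\eps,u_g\rangle .
\]
Here $2|\langle\eps,u_g\rangle|\le|u_g|^2+Z^2\le f^\T(I-S_g)f+Z^2$. Since $t_g\le n\rho$ and $Z^2=o_P(n)$, uniformly in $g$,
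\begin{equation}\label{eq:tau}
\tau^2-o_P(1)\le\hat\tau_g^2\le\tau^2+o_P(1)+C\{\delta_g^2+f^\T(I-S_g)f\}/n .
\end{equation}
Thus $nV^\circ\ge\{\tau^2-o_P(1)\}t$. For deterministic $g$ we have $X_g=O_P(\sqrt{t_g})$. Theorem~\ref{thm:general} now follows from \eqref{eq:star} with a sufficiently small $\eta$. \qed

\section{Infill estimates for Mat\'ern candidates}\label{app:B}

This appendix uses Assumption~\ref{as:sites}. From Assumption~\ref{as:grid} it uses only the finite set of kernels, $\log n\le k_g\le K$ and $G=O(\log n)$.

The reproducing kernel Hilbert space $\calH_g$ of $R_g$ on $\calD$ is the $L^2$ Sobolev space $W^{m_g}(\calD)$, with an equivalent norm (Wendland, 2005, Chapter 10). A smooth trend does not change this. Let $h_g=k_g^{-1/d}$, so that $\delta_g^2=nh_g^{2m_g}$, and put
\[
N_g(\psi)=n\|\psi\|_n^2+\delta_g^2\|\psi\|_{\calH_g}^2 .
\]
Given $\sigma^2$, the posterior covariance is $\delta_g^2\sigma^2$ times the reproducing kernel for the squared norm $N_g$. We use the standard variational identities
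\begin{equation}\label{eq:var}
v_g(s)=\sup_{\psi\ne0}\frac{\psi(s)^2}{N_g(\psi)},\qquad
q^\T(I-S_g)q=\min_\psi\Bigl\{\sum_i(q_i-\psi(s_i))^2+\delta_g^2\|\psi\|^2_{\calH_g}\Bigr\}
\end{equation}
for $q\in\mathbb R^n$. Direct calculation gives
\begin{equation}\label{eq:fit}
\delta_g^2\|\hat f_g\|^2_{\calH_g}=y^\T S_g(I-S_g)y,\qquad N_g(\hat f_g)=y^\T S_gy .
\end{equation}

Choose a multiple $\Delta$ of $1/J$ with $\Delta J\to\infty$ and $\Delta K^{1/d}\to0$. Then $\Delta/h_g\to0$ uniformly in $g$. Group the cells into boxes $Q$ with all sides in $[\Delta,2\Delta]$. Define a seminorm by
\[
\omega(\psi)^2=\inf_\pi\sum_Q\mu(Q)\sup_Q|\psi-\pi|^2 ,
\]
where $\pi$ is, on each box, a polynomial of degree at most a fixed integer exceeding every $m_g$.

\begin{lemma}\label{lem:sample}
Uniformly over bounded measurable $\psi$,
\[
\bigl|\|\psi\|_n-\|\psi\|\bigr|\le o(1)\|\psi\|+C\omega(\psi).
\]
Moreover $\omega(\psi)\le C\Delta^{m_g}\|\psi\|_{W^{m_g}}$, and $\omega(f)\le C\Delta^\beta$ for $f\in\calC^\beta(B)$ with $\beta<m_0$.
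\end{lemma}

\begin{proof}
Norms on polynomials of bounded degree are equivalent. After rescaling a box, this gives $\mu(Q)\sup_Q\pi^2\le C\int_Q\pi^2d\mu$. It also shows that $\pi^2$ oscillates by at most $C(\Delta J)^{-1}\sup_Q\pi^2$ on each cell of $Q$. By Assumption~\ref{as:sites}, $\|\pi\|_n=\{1+o(1)\}\|\pi\|$ uniformly in $\pi$.

Both squared norms of $\psi-\pi$ are at most $2\sum_Q\mu(Q)\sup_Q|\psi-\pi|^2$, which proves the first claim. Since $m=m_g>d/2$, Sobolev embedding and the Bramble--Hilbert lemma (Dupont and Scott, 1980) give
\[
\inf_\pi\sup_Q|\psi-\pi|^2\le C\Delta^{2m-d}|\psi|^2_{W^m(Q)} .
\]
Summing over boxes proves the second claim. The third is Taylor's theorem.
\end{proof}

\begin{lemma}\label{lem:matern}
For large $n$ the following hold uniformly over candidates.
\begin{enumerate}
\item[(a)] $N_g(\psi)\asymp n(\|\psi\|^2+h_g^{2m_g}\|\psi\|^2_{W^{m_g}})$.
\item[(b)] $v_g(s)\asymp k_g/n$ on $\calD$, and $n\int v_g\,d\mu=\{1+o(1)\}t_g$. Hence $t_g\asymp k_g$ and $\rho=O(K/n)\to0$.
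\item[(c)] $|u_g|^2\le f^\T(I-S_g)f\le Cnk_g^{-2\beta/d}$ for $f\in\calC^\beta(B)$ with $\beta<m_0$.
\item[(d)] $\tr(S_jS_g)\ge c\min(t_j,t_g)$.
\item[(e)] $\tr(S_g^2)/t_g=2\nu_g/(2\nu_g+d)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $g$ where possible. Part (a) follows from Lemma~\ref{lem:sample} and $\Delta/h\to0$.

(b) Fix $0<\gamma<\min(\nu,1)$ and let $[\cdot]_\gamma$ be the H\"older seminorm. Extension to $\mathbb R^d$, rescaling and Sobolev embedding give
\[
\sup|\psi|+h^\gamma[\psi]_\gamma\le Ch^{-d/2}(\|\psi\|+h^m\|\psi\|_{W^m})\le C\{kN_g(\psi)/n\}^{1/2}.
\]
By \eqref{eq:var}, $v\le Ck/n$ and $[\sqrt v\,]_\gamma\le Ch^{-\gamma}\sqrt{k/n}$. A smooth bump of height one and width $h$ centred at $s$ has $N_g\le Cnh^d$, so $v(s)\ge ck/n$. Finally, $\omega(\sqrt v)\le C(\Delta/h)^\gamma\sqrt{k/n}$. Apply Lemma~\ref{lem:sample} to $\sqrt v$ and recall that $t_g=\sum_iv(s_i)$.

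(c) Extend $f$ to a compactly supported H\"older function on $\mathbb R^d$. Its Littlewood--Paley piece at frequency $2^j$ has supremum norm $O(2^{-j\beta})$ and $W^m(\calD)$ norm $O(2^{j(m-\beta)})$. Let $\psi$ be the sum of the pieces with $2^j\le1/h$. Then $\sup|f-\psi|\le Ch^\beta$ and $\|\psi\|_{W^m}\le Ch^{\beta-m}$. Insert $\psi$ in \eqref{eq:var}.

(d) Let $h=\max(h_j,h_g)$ and let $M$ be a large constant. Place at least $c(Mh)^{-d}$ disjoint smooth bumps of width $Mh$ in $\calD$. Each satisfies $\|\psi\|_{W^m}\le C(Mh)^{-m}\|\psi\|$ for $m\in\{m_j,m_g\}$, and so $\|\psi\|_n\sim\|\psi\|$. Their normalized vectors of values $q_l$ are orthonormal.

By \eqref{eq:var}, $q_l^\T(I-S)q_l\le CM^{-2m_0}\le1/25$ for $S\in\{S_j,S_g\}$, once $M$ is large. Since $(1-\sqrt x)^2\le1-x$ on $[0,1]$, we get $|S^{1/2}q_l-q_l|\le1/5$. Thus $q_l^\T S_j^{1/2}S_g^{1/2}q_l\ge1/2$ for each $l$, and
\[
\tr(S_jS_g)=\|S_j^{1/2}S_g^{1/2}\|_F^2\ge c\,h^{-d}=c\min(k_j,k_g).
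\]

(e) Put $p=2m/d>1$. The spectral density of a Mat\'ern kernel is asymptotic to a multiple of $|\xi|^{-2m}$. By Widom (1963), the eigenvalues of its integral operator on $L^2(\mu)$ therefore satisfy $\lambda_i\sim c_0i^{-p}$ with $c_0>0$. A finite-rank trend leaves this unchanged.

Let $\lambda_{i,n}$ be the eigenvalues of $R(\chi)/n$. The numbers $\sqrt{\lambda_i}$ and $\sqrt{\lambda_{i,n}}$ are the max--min values of $\|\psi\|/\|\psi\|_\calH$ and $\|\psi\|_n/\|\psi\|_\calH$. Lemma~\ref{lem:sample} gives
\[
\sqrt{\lambda_{i,n}}=\{1+o(1)\}\sqrt{\lambda_i}+O(\Delta^m)
\]
uniformly in $i$. So $\lambda_{i,n}\sim\lambda_i$ uniformly for $i\le MK$, for any fixed $M$.

The eigenvalues of $S$ are $\lambda_{i,n}/(\lambda_{i,n}+k^{-p})$. For $i=xk$ with $x\in[1/M,M]$, they converge uniformly to $(1+x^p/c_0)^{-1}$. Those with $i<k/M$ sum to at most $k/M$. For $i>Mk$ we have $\lambda_{i,n}\le C(Mk)^{-p}$, so the remaining eigenvalues sum to at most
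\[
k^p\sum_{i>Mk}\lambda_{i,n}\le CM^{-p}\sum_i\frac{\lambda_{i,n}}{\lambda_{i,n}+(Mk)^{-p}}\le CM^{1-p}k .
\]
The last step is (b) at resolution $Mk$. It applies for large $n$, with $C$ independent of $M$, because $\Delta(MK)^{1/d}\to0$. Let $n\to\infty$ and then $M\to\infty$. The ratio in (e) tends to
\[
\int_0^\infty(1+x^p)^{-2}dx\Big/\int_0^\infty(1+x^p)^{-1}dx=1-\frac1p=\frac{2\nu}{2\nu+d}.\qedhere
\]
\end{proof}

By part (b), Appendix~\ref{app:A} applies, with $Z^2=O_P(\log^2n)$.

\begin{lemma}\label{lem:transfer}
Uniformly over $f\in\calC^\beta(B)$ with $\beta<m_0$, we have $\max_g|\hat\tau_g^2-\tau^2|=o_P(1)$ and
\[
nV=\{\tau^2+o_P(1)\}t,\qquad|nL-E|\le o(1)\,(E+t+nK^{-2\beta/d}+Z^2).
\]
\end{lemma}

\begin{proof}
Since $k_g\ge\log n$, both $\delta_g^2$ and $f^\T(I-S_g)f$ are uniformly $o(n)$. The first two claims follow from \eqref{eq:tau} and Lemma~\ref{lem:matern}(b). By \eqref{eq:fit}, \eqref{eq:Z} and Lemma~\ref{lem:matern}(c),
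\[
\delta_g^2\|\hat f_g\|^2_{\calH_g}\le2f^\T(I-S_g)f+2\eps^\T S_g\eps\le C(nh_g^{2\beta}+t_g+Z^2).
\]
Since $\beta<m_g$, Lemma~\ref{lem:sample} gives
\[
n\,\omega(\hat f_g)^2\le C(\Delta/h_g)^{2m_g}(nh_g^{2\beta}+t_g+Z^2)\le Cn\Delta^{2\beta}+o(1)(t_g+Z^2).
\]
By convexity, $n\,\omega(f-\hat f_{\hat w})^2\le o(1)(nK^{-2\beta/d}+t+Z^2)$. Now apply Lemma~\ref{lem:sample} to $f-\hat f_{\hat w}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:cover} and~\ref{thm:size} and the corollaries}\label{app:C}

Inequality \eqref{eq:star} holds for all candidates at once. We may therefore use one whose noise term $X_g$ has a favourable sign.

\begin{lemma}\label{lem:sign}
Under Assumptions~\ref{as:grid} and~\ref{as:sites}, for each $p_0>0$ there is $c>0$ such that
\[
\liminf_n\PP\{\text{some $g$ has $k_g\ge cK$ and $X_g\ge c\sqrt K$}\}\ge1-p_0 .
\]
\end{lemma}

\begin{proof}
We use the following case of the central limit theorem of de Jong (1987). If $M_n$ is symmetric with zero diagonal and $\|M_n\|_{\rm op}/\|M_n\|_F\to0$, then $\eps^\T M_n\eps/(\sqrt2\tau^2\|M_n\|_F)$ converges in law to $\mathcal N(0,1)$.

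Choose an integer $I_0$ with $0.6^{I_0}<p_0/2$, and let $M$ be a large constant. For $i=1,\dots,I_0$, pick a candidate $g_i$ with $K/(rM^i)\le k_{g_i}\le K/M^i$. With $\bar A_g=(A_g+A_g^\T)/2$ we have $\operatorname{Cov}(X_j,X_g)=2\tau^4\tr(\bar A_j\bar A_g)$. By \eqref{eq:norms}, \eqref{eq:trace} and Lemma~\ref{lem:matern}(b,d), $\operatorname{Var}X_g\asymp k_g$. The same estimates bound the correlations between distinct $X_{g_i}$ in absolute value by $CM^{-1/2}+o(1)$.

A standard normal variable is at most $1/4$ with probability less than $0.6$. We can thus fix $M$ so large that every standardized Gaussian vector with correlations bounded by $CM^{-1/2}$ is nondegenerate, and has all $I_0$ coordinates at most $1/4$ with probability less than $p_0$.

Consider any subsequence along which the correlations converge. Since $\|\bar A_g\|_{\rm op}\le2$, de Jong's theorem applies to each nonzero linear combination of the standardized $X_{g_i}$. They therefore converge jointly to such a Gaussian vector, and the lemma follows.
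\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The event in Lemma~\ref{lem:sign} does not involve $f$. On that event, apply \eqref{eq:star} to the candidate it provides. By Lemma~\ref{lem:matern}(c), for any fixed $\eta'>0$,
\[
(1-\eta')E+c\sqrt K\le(\tau^2+\eta')t+C(nK^{-2\beta/d}+Z^2).
\]
Now use Lemma~\ref{lem:transfer} and $Z^2=o_P(\sqrt K)$, and take $\eta'$ small. With probability at least $1-p_0-o(1)$, uniformly in $f$,
\[
nL+c'\sqrt K\le(1+\eta)nV+C'nK^{-2\beta/d},
\]
where $c',C'>0$ depend on $p_0$ and $\eta$. Since $p_0$ is arbitrary, this proves (a). Condition \eqref{eq:K} is equivalent to $nK^{-2\beta/d}=o(\sqrt K)$, so it also proves (b).

For (c), let $\sigma_g^2$ be the variance drawn with $\tilde f_g$. Given $y$, the variable $\delta_g^2\sigma_g^2$ has mean $\hat\tau_g^2$ and variance $O(\hat\tau_g^4/n)$. As $G=O(\log n)$, these variables tend to $\tau^2$ in probability, uniformly in $g$.

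Given them and $y$, the process $f^\dagger-\hat f_{\hat w}$ is centred Gaussian in $L^2(\mu)$, with covariance operator $\sum_g\hat w_g\delta_g^2\sigma_g^2\Omega_g$. Here
\begin{equation}\label{eq:Omega}
\tr\Omega_g=\int v_g\,d\mu,\qquad\|\Omega_g\|_{\rm op}=\sup_{\psi\ne0}\|\psi\|^2/N_g(\psi)\le C/n .
\end{equation}
Its squared norm thus has conditional mean $\{1+o_P(1)\}V$ and conditional variance $O_P(V/n)$. Since $nV\ge c\log n$ with probability tending to one, Chebyshev's inequality gives the claim about the radius. Coverage then follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $X^*=\max_g|X_g|$. The grid is geometric, so $\E(X^*)^2\le C\sum_gt_g\le CK$.

(a) Put $N=n^{d/(2\alpha+d)}$, or $N=r\log n$ when $f=0$. In both cases $|u_g|^2\le CN$ whenever $k_g\ge N/r$. By Lemma~\ref{lem:transfer}, it suffices to show that $t\le C(N+Z^2+X^*)$.

Let $g$ have the largest resolution in the support of $\hat w$. If $k_g\le N$, then $t\le CN$. Otherwise $N<K$, and there is a candidate $j$ with $N/r\le k_j\le N$. Use $\Gamma_j(\hat w)\ge0$ in Lemma~\ref{lem:key}, now with $\tr(S_{\hat w}S_j)\le t_j\le CN$. By \eqref{eq:Z} and \eqref{eq:uw}, for every $\eta>0$,
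\[
E\le\eta t+C_\eta(N+Z^2).
\]
Next, $\Gamma_g(\hat w)=0$, and $\tr(S_{\hat w}S_g)\ge ct$ by Lemma~\ref{lem:matern}(b,d). Lemma~\ref{lem:key} and \eqref{eq:uw} give
\[
c\tau^2t\le2E+\eta t+X^*+C_\eta(N+Z^2).
\]
Combine the two displays with $3\eta<c\tau^2$.

(b) Take the same $g$. With a single kernel the matrices $S_j$ commute, and $S_j\preceq S_g$ for $j$ in the support of $\hat w$. Hence $\langle u_{\hat w},u_g\rangle\ge|u_g|^2$. With $\theta=2\nu/(2\nu+d)$, Lemma~\ref{lem:matern}(e) gives
\[
\tr(S_{\hat w}S_g)\ge\sum_j\hat w_j\tr S_j^2=\{\theta+o(1)\}t .
\]
For $\eta'<1$, the equation $\Gamma_g(\hat w)=0$ and Lemma~\ref{lem:key} yield
\[
(1+\eta')E\ge\{\tau^2\theta-\eta'-o(1)\}t-X^*-C_{\eta'}Z^2 .
\]
Take $\eta'$ small and apply Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
For (a), decrease $\beta$ if necessary so that $d/4<\beta<m_0$. Apply Theorem~\ref{thm:cover}(b) given $f$, and use dominated convergence. A Mat\'ern field has H\"older paths of every exponent below $\nu_0$, so this also covers (b) when $\nu_0>d/2$.

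Suppose $\nu_0\le d/2$ and put $a_n=n^{-2\nu_0/(2\nu_0+d)}$. The true model has resolution of order $na_n\le K$, so Lemma~\ref{lem:matern}(a,b) and \eqref{eq:Omega} apply to it. The true conditional law of $f$ given $y$ is Gaussian. Its covariance operator has trace of order $a_n$ and norm $O(1/n)=o(a_n)$.

By Anderson's (1955) inequality, no ball has more mass under this law than the ball of equal radius at its mean. Chebyshev's inequality then gives $\PP(L\ge ca_n)\to1$. For $\beta<\nu_0$ close to $\nu_0$, both $K^{-2\beta/d}$ and $\sqrt K/n$ are $o(a_n)$. The remainders in Theorems~\ref{thm:cover}(a) and~\ref{thm:size}(b) are therefore $o_P(L)$, which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We may assume $\beta<m_0=3/2$. The resolutions lie between $cn^{4/11}$ and $Cn^{2/3}$. Thus Appendix~\ref{app:B} applies with $K=Cn^{2/3}$, and $t\ge cn^{4/11}$. Use \eqref{eq:star} with a candidate of smoothness $1/2$, followed by Lemma~\ref{lem:transfer}. The remainder is $O_P(n^{1/3}+n^{1-2\beta/3})$, which is $o_P(n^{4/11})$ for $\beta>21/22$.
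\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:fail}}\label{app:D}

Both proofs use bumps with random signs, a standard device in nonparametric testing (Ingster and Suslina, 2003). Divide $\calD$ into $k$ congruent cubes, where $k$ is a $d$th power. At least half of them contain at most $2n/k$ sites. In each such cube place a smooth bump $\psi_l$ of height $c_1k^{-\beta/d}$, obtained by rescaling one fixed function.

For small $c_1$, every $f_\xi=\sum_l\xi_l\psi_l$ with $\xi_l=\pm1$ belongs to $\calC^\beta(B)$. The vectors $\psi_l$ are orthogonal. With $T=nk^{-2\beta/d}$,
\begin{equation}\label{eq:bumps}
|\psi_l|^2\le CT/k,\qquad|f_\xi|^2\le CT,\qquad\|f_\xi\|^2\asymp T/n .
\end{equation}

The next lemma is a version of the known lower bound for honest balls (Li, 1989; Robins and van der Vaart, 2006).

\begin{lemma}\label{lem:lower}
Let the errors be Gaussian. Suppose random balls of radius $\hat r$ contain $f$ with probability tending to one, uniformly over $\calC^\beta(B)$. Then $n^{4\beta/(4\beta+d)}\hat r^2\to\infty$ in probability under $f=0$.
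\end{lemma}

\begin{proof}
Fix $c_2>0$ and take $k\sim c_2n^{2d/(4\beta+d)}$. Let $\mathbb Q$ be the average of $\PP_{f_\xi}$ over uniform signs, and put $a_l=|\psi_l|/\tau$. Let $W$ be standard normal. Since $\log\cosh x\ge x^2/2-x^4/12$,
\[
\mathrm{KL}(\PP_0,\mathbb Q)=\sum_l\{a_l^2/2-\E\log\cosh(a_lW)\}\le\sum_la_l^4/4\le CT^2/k=O(1).
\]
For any event $F$ we have $\PP_0(F)\log\{1/\mathbb Q(F)\}\le\mathrm{KL}(\PP_0,\mathbb Q)+\log2$.

Let $F$ be the event that the ball contains no $f_\xi$. Uniform coverage gives $\mathbb Q(F)\to0$, hence $\PP_0(F)\to0$. With $\PP_0$-probability tending to one, the ball thus contains both $0$ and some $f_\xi$. By \eqref{eq:bumps}, this forces $\hat r^2\ge c\,c_2^{-2\beta/d}n^{-4\beta/(4\beta+d)}$, with $c$ independent of $c_2$. Let $c_2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Sufficiency is Theorem~\ref{thm:cover}(b). If \eqref{eq:K} fails, Theorem~\ref{thm:size}(a) gives $V=O_P(n^{-4\beta/(4\beta+d)})$ at $f=0$ along a subsequence. By Lemma~\ref{lem:lower}, balls of squared radius $\Lambda V$ cannot have coverage tending uniformly to one.
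\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{The surface.} Choose a reference candidate $*$ with $m_*=m_0$ and $k_*\asymp n^{d/(2m_0+d)}$. It exists by \eqref{eq:K}, and $\delta_*^2\asymp k_*$. Take $k\asymp n^{d/(2\beta+d)+\zeta}$. Since $\beta<m_0$, we can fix $\zeta>0$ so small that, for large $n$,
\[
k_*\le n^{-\zeta}T,\qquad T\le n^{1-\zeta},\qquad T/k\le n^{-\zeta}.
\]
For uniform signs, $\E f_\xi^\T S_gf_\xi=\sum_l\psi_l^\T S_g\psi_l\le Cn^{-\zeta}t_g$. Put $\lambda=Gn^{-\zeta}$. Averaging $\sum_gf_\xi^\T S_gf_\xi/t_g$ shows that some $f=f_n=f_\xi$ satisfies
\begin{equation}\label{eq:hidden}
f^\T S_gf\le C\lambda t_g\qquad\text{for all }g .
\end{equation}

We work on events of probability tending to one on which $Z^2\le k_*$, $|y|^2=\{\tau^2+o(1)\}n$ and $\max_g\hat\tau_g^2\le2\tau^2$. By \eqref{eq:Z} and \eqref{eq:hidden}, for each $\eta>0$ and large $n$,
\begin{equation}\label{eq:ySy}
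y^\T S_gy\le(\tau^2+\eta)t_g+C_\eta Z^2 .
\end{equation}
Lemma~\ref{lem:matern}(a,b) and \eqref{eq:fit} then give $n\int\|\psi\|^2\,\Pi_g(d\psi)\le C(t_g+k_*)$. Put $U_w=\sum_gw_g\sqrt{t_g}$. For any weights $w$,
\begin{equation}\label{eq:moments}
n\int\|\psi\|^2\,\Pi_w(d\psi)\le C(t_w+k_*),\qquad
\sqrt n\int\|\psi\|\,\Pi_w(d\psi)\le C(U_w+\sqrt{k_*}).
\end{equation}

\emph{Bayesian weights.} Up to a term free of $g$, the log marginal likelihood is
\[
\mathcal L_g=a_\sigma\log\delta_g^2+\tfrac12\log\det(I-S_g)
-\Bigl(a_\sigma+\frac n2\Bigr)\log\Bigl(1+\frac{2b_\sigma\delta_g^2-y^\T S_gy}{|y|^2}\Bigr).
\]
By Lemma~\ref{lem:matern}(d), $\log\det(I-S_g)\le-t_g-\frac12\tr S_g^2\le-(1+c)t_g$. Also $y^\T S_gy=o(n)$ and $|\log\delta_g^2|\le C\log n$, uniformly in $g$. Using \eqref{eq:ySy} with a small $\eta$ gives $\mathcal L_g\le-ct_g+Ck_*$.

Each eigenvalue $x$ of $S_*$ satisfies $1-x\ge c/n$. Hence
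\[
-\log(1-x)\le x\{1-\log(1-x)\}\le Cx\log n ,
\]
and so $\mathcal L_*\ge-Ck_*\log n$. The posterior model probabilities thus satisfy $w_g\le\exp(-ct_g+Ck_*\log n)$. It follows that $t_w\le Ck_*\log n\le Cn^{-\zeta}T\log n$.

\emph{Cross-validated weights.} Both the selected candidate and $\hat w$ satisfy $|y-A_wy|^2\le|y-A_*y|^2$, that is,
\begin{equation}\label{eq:basic}
|A_wy|^2\le2y^\T A_wy-2y^\T A_*y+|A_*y|^2 .
\end{equation}
From \eqref{eq:norms}, \eqref{eq:hidden} and $T/n\le\lambda$ we get $|A_gf|+|A_g^\T f|\le C\sqrt{\lambda t_g}$. Together with $|f|^2\le CT$, \eqref{eq:Z} and $|P\eps|^2\le Z^2\le k_*\le\lambda T$, this gives
\[
|y^\T A_gy|\le C\sqrt{\lambda Tt_g},\qquad|A_*y|^2\le C\lambda T .
\]
By \eqref{eq:trace} and Lemma~\ref{lem:matern}(d), $\tr(A_j^\T A_g)\ge c\min(t_j,t_g)$. Hence $\|A_w\|_F^2\ge c\sum_gw_g^2t_g\ge cU_w^2/G$. By \eqref{eq:Z},
\[
|A_wy|^2\ge\tfrac12|A_w\eps|^2-|A_wf|^2\ge cU_w^2/G-2ZU_w-C\lambda U_w^2 .
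\]
Since $G\lambda\to0$, inequality \eqref{eq:basic} yields $U_w^2\le CG^2\lambda T\le Cn^{-\zeta}T\log^3n$. For a single selected candidate, $t_w=U_w^2$.

\emph{Conclusion.} Insert these bounds in \eqref{eq:moments} and recall that $\|f\|^2\asymp T/n$. In case (a), the root mean square of $\|\psi\|$ under $\Pi_w$ is at most $Cn^{-\zeta/2}(\log n)^{3/2}\|f\|$. In case (b), the same bound holds for the mean of $\|\psi\|$. In both cases it also bounds $\|\hat f_w\|$, so $\|f-\hat f_w\|\sim\|f\|$. The stated inequalities follow with $\zeta_0=\zeta/3$. The claim about credible balls follows from Markov's inequality.
\end{proof}

\end{document}
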